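# A sharp threshold and a last-iterate rate for the modified inertial Mann's algorithm with variable parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the modified inertial Mann's algorithm, which combines inertia with a conjugate gradient direction, in real Hilbert spaces. The steps are positive and the inertial and conjugate gradient parameters are nonnegative. Otherwise we assume only that the resulting effective steps $\tau_n$ are finite and not summable. To every such choice we attach a number $\Lambda\in[0,\infty]$. If $k<1-\Lambda$, the algorithm converges weakly for every $k$-strict pseudo-contractive mapping with a fixed point, and the residual of the last iterate is $o((\tau_1+\dots+\tau_n)^{-1/2})$. This rate is optimal for the algorithm. Weak convergence also holds for $k$-demicontractive mappings $T$ with $I-T$ demiclosed at zero. In that class the threshold is exact: if $1-\Lambda<k<1$, the iterates are unbounded for some smooth mapping of the plane. For constant parameters, and for certain other regular ones, this mapping can be taken linear and $k$-strict pseudo-contractive. The case $k=1-\Lambda$ is not decided. The results correct and strengthen the weak convergence theorem of Baiya and Ungchittrakool.

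*2020 Mathematics Subject Classification.* 47H05, 47H09, 47H10, 47J25.

*Key words and phrases.* $k$-strict pseudo-contractive mapping, demicontractive mapping, modified inertial Mann's algorithm, weak convergence, last-iterate rate.

## 1. Introduction

Let $H$ be a real Hilbert space and let $k<1$. Following Browder and Petryshyn [8], we call $T:H\to H$ a *$k$-strict pseudo-contractive mapping* if
$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2\tag{1.1}$$
for all $x,y\in H$. The case $k=0$ gives the nonexpansive mappings. If the fixed point set $\mathrm{Fix}(T)$ is nonempty and (1.1) is required only for $y\in \mathrm{Fix}(T)$, then $T$ is called *$k$-demicontractive* [14].

The classical method for finding a point of $\mathrm{Fix}(T)$ is Mann's algorithm [17],
$$x_{n+1}=x_n+a_n(Tx_n-x_n).\tag{1.2}$$
Marino and Xu [18] proved its weak convergence for $k$-strict pseudo-contractive mappings with $0\le k<1$ when $0<a_n<1-k$ and $\sum a_n(1-k-a_n)=\infty$. For constant steps in this range the residual is $o(n^{-1/2})$; see [19]. Inertial versions, inspired by Polyak [21], were analyzed by Alvarez and Attouch [1], Maingé [16], and Boţ, Csetnek and Hendrich [6]. Conjugate gradient directions were brought into fixed point algorithms by Sakurai and Iiduka [22] and Dong and Yuan [10]. In 2018, Dong et al. [11] combined the two ideas.

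**Algorithm (Modified inertial Mann's algorithm).** Given $\lambda>0$ and $x_0,x_1,d_1\in H$, compute for $n\ge1$
$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ d_{n+1}=\frac1\lambda(Tw_n-w_n)+\beta_nd_n,\\ x_{n+1}=w_n+a_n\lambda d_{n+1}.\end{cases}\tag{1.3}$$
Here $a_n$ stands for the coefficient $1-\mu\gamma_n$ of [4, 11]. Dong et al. obtained weak convergence for nonexpansive $T$ under the following conditions.

(D1) $\{\theta_n\}\subset[0,\theta]$ is nondecreasing, $\theta_1=0$, $\theta<1$, and for some $\sigma>0$ and $\delta>\frac{\theta^2(1+\theta)+\theta\sigma}{1-\theta^2}$,
$$0<\inf_n a_n\le\sup_n a_n\le\frac{\delta-\theta[\theta(1+\theta)+\theta\delta+\sigma]}{\delta[1+\theta(1+\theta)+\theta\delta+\sigma]}.$$

(D2) $\sum\beta_n<\infty$.

(D3) $\{w_n\}$ is bounded.

Baiya and Ungchittrakool [4, Theorem 3.1] stated the same result for $k$-strict pseudo-contractive mappings with $0\le k<1$, adding the hypothesis $a_n<1-k$. Condition (D2) forces the conjugate gradient term to die out, and (D3) cannot be checked in advance. Moreover, for $k>0$ the bound in (D1) must depend on $k$: Example 5.1 shows that the statement in [4] fails as printed.

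More is known when $\beta_n\equiv0$. Attouch and Cabot [2] gave sufficient conditions that allow $\theta_n\to1$; see also [3]. Maulén, Fierro and Peypouquet [20] treated quasi-nonexpansive mappings and nondecreasing $\theta_n$. When $a_n\to a$ and $\theta_n\to\theta$, their condition becomes
$$a(1-\theta+2\theta^2)<(1-\theta)^2,\tag{1.4}$$
and their rate concerns the best of the first $n$ iterates. Cortild and Peypouquet [9] allowed summable perturbations without assuming boundedness, and tested the tightness of (1.4) numerically on rotations. A related algorithm for strict pseudo-contractions was studied in [12].

Our aim is to find the convergence threshold of (1.3) when all three parameter sequences vary freely. Empty products are equal to $1$, and the following is assumed throughout.

**Assumption 1.1.** We have $a_n>0$, $\theta_n\ge0$, $\beta_n\ge0$, and

(C1) $s_n:=\sum_{i\ge n}\theta_{n+1}\cdots\theta_i$ and $\tau_n:=\sum_{i\ge n}a_is_i\,\beta_{n+1}\cdots\beta_i$ are finite for all $n\ge1$;

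(C2) $t_n:=\sum_{j<n}\tau_j\to\infty$.

Put $b_n=1-a_ns_n/\tau_n$ and $q_n=1-1/s_n$. Both lie in $[0,1)$. For $j\le n$ define
$$K(n,j)=K(j,n)=b_j\cdots b_{n-1}+\sum_{i=j}^{n-1}b_j\cdots b_{i-1}(1-b_i)\,q_i\cdots q_n .\tag{1.5}$$
We shall see that $Tw_j-w_j$ enters $w_n$ with the coefficient $\tau_j(1-K(n,j))$. Thus $\tau_j$ is the total step eventually taken along this vector, and $K(n,j)$ is the fraction of that step still outstanding at time $n$. For finitely supported real sequences $u$, set
$$\mathcal Q(u)=\sum_{n,j}K(n,j)\tau_n\tau_ju_nu_j,$$
$$\Lambda_M=\sup\Big\{\mathcal Q(u):\sum_n\tau_nu_n^2=1,\ u_n=0\text{ for }n<M\Big\},\qquad \Lambda=\lim_{M\to\infty}\Lambda_M .\tag{1.6}$$
The sequence $\Lambda_M$ is positive and nonincreasing, and $\Lambda\in[0,\infty]$ depends only on the parameters.

In Section 3 we prove weak convergence for $k<1-\Lambda$, with no monotonicity, summability or boundedness hypothesis. For strict pseudo-contractions we also prove $\|x_n-Tx_n\|=o(t_n^{-1/2})$ in this whole range. In particular, arbitrary sequences with $\theta_n\le\theta<1$, $\beta_n\le\beta<1$, $a_n\le a$ and $\sum a_n=\infty$ are allowed as soon as
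$$\Phi(a,\theta,\beta):=\frac{a}{(1-\theta)(1-\beta)}\left(\frac{1+\beta}{1-\beta}+\frac{2\theta^2}{1-\theta}\right)<1-k.\tag{1.7}$$
For $\beta=k=0$ this is (1.4).

In Section 4 we show that $1-\Lambda$ is the exact threshold for demicontractive mappings under Assumption 1.1. For strict pseudo-contractions we prove exactness when the parameters are regular, for instance constant. We also show that the rate is optimal for (1.3), although other algorithms can be faster [7]. Finally, we extend the results to iterations with real coefficients and exponentially fading memory.

Several tools are borrowed. The numbers $s_n$ come from [2]. Passing to an auxiliary sequence without momentum is a standard device; see [13]. Testing (1.1) against a quadratic form, and averaging it over time lags, are ideas from absolute stability theory [15, 23]. Rotations serve as test mappings in [3, 9].

## 2. Preliminaries

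We use the following notation:

1. $c=1-k$, $A=I-T$, and $\tau[j,n]=\tau_j+\dots+\tau_n$.
2. $\ell_n=\sum_{j<n}K(n,j)\tau_j$ and $L_n=\tau_n+2\ell_n$.
3. $C$ denotes a constant that may change from line to line. It may depend on the parameters, on $k$ and on the initial data, but not on any index.

For $H$-valued $u$ we define $\mathcal Q(u)$ with $\langle u_n,u_j\rangle$ in place of $u_nu_j$. Expansion in an orthonormal basis gives $\mathcal Q(u)\le\Lambda_M\sum\tau_n\|u_n\|^2$ whenever $u_n=0$ for $n<M$.

**Lemma 2.1** (see [5, 18]). *Inequality (1.1) is equivalent to*
$$2\langle Ax-Ay,x-y\rangle\ge c\|Ax-Ay\|^2.\tag{2.1}$$
*If $T$ is $k$-strict pseudo-contractive, then $A$ is $(2/c)$-Lipschitz. It is also demiclosed at zero, that is, $y_n\rightharpoonup y$ and $Ay_n\to0$ imply $Ay=0$.*

**Lemma 2.2** (Opial; see [5]). *Let $\emptyset\ne F\subset H$. If $\lim\|z_n-p\|$ exists for every $p\in F$ and every weak sequential cluster point of $\{z_n\}$ lies in $F$, then $\{z_n\}$ converges weakly to a point of $F$.*

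**Lemma 2.3.** *Let $g_n\in H$ be arbitrary, and run (1.3) with $-g_n$ in place of $Tw_n-w_n$. Put*
$$m_n=-\lambda d_{n+1},\qquad U_n=\beta_n\tau_nm_{n-1},\qquad V_n=\theta_ns_n(x_{n-1}-x_n),$$
$$z_n=x_n-U_n-V_n,\qquad S_n=\|U_n\|+\|V_n\|.$$
*Then there are vectors $e_n$ with $\|e_n\|\le K(n,1)S_1$ such that*
$$z_{n+1}=z_n-\tau_ng_n,\qquad w_n=z_n+e_n+\sum_{j<n}K(n,j)\tau_jg_j.\tag{2.2}$$
*Moreover, $w_n-z_n=U_n+q_nV_n$, and*
$$\|x_{n+1}-z_{n+1}\|\le S_{n+1}\le K(n,1)S_1+\sum_{j\le n}K(n,j)\tau_j\|g_j\|,\tag{2.3}$$
$$\|x_{n+1}-x_n\|+S_{n+1}\le S_n+\tau_n\|g_n\|.\tag{2.4}$$

*Proof.* We have $m_n=g_n+\beta_nm_{n-1}$ and $x_{n+1}=w_n-a_nm_n$. Also $s_n=1+\theta_{n+1}s_{n+1}$ and $\tau_n=a_ns_n+\beta_{n+1}\tau_{n+1}$. With $W_n=V_n+(1-b_n)(U_n+\tau_ng_n)$, these relations give
$$U_{n+1}=b_n(U_n+\tau_ng_n),\qquad V_{n+1}=q_nW_n,\qquad x_n-x_{n+1}=(1-q_n)W_n.\tag{2.5}$$
This implies $z_{n+1}=z_n-\tau_ng_n$ and (2.4). Further, $w_n=x_n-V_n/s_n=z_n+U_n+q_nV_n$.

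By (2.5), for $j<n$ the coefficients of $\tau_jg_j$ in $U_n$ and $V_n$ are
$$b_j\cdots b_{n-1}\qquad\text{and}\qquad\sum_{i=j}^{n-1}b_j\cdots b_{i-1}(1-b_i)q_i\cdots q_{n-1}.$$
This gives (2.2) with $e_n=K(n,1)U_1+q_1\cdots q_nV_1$. Since (1.5) is a convex combination of $1$ and the products $q_i\cdots q_n$, we have $q_1\cdots q_n\le K(n,1)$. Finally, the coefficients of $\tau_jg_j$ in $U_{n+1}$ and $V_{n+1}$ are nonnegative and add up to $K(n,j)-b_j\cdots b_{n-1}(1-b_n)(1-q_n)$. This proves (2.3). ∎

For $n\ge M$ write $e_{M,n}=e_n+\sum_{j<M}K(n,j)\tau_jg_j$. Expanding $\|z_{n+1}-p\|^2$ by (2.2) and summing, we get for all $p\in H$ and $N\ge M$
$$\|z_{N+1}-p\|^2-\|z_M-p\|^2=\mathcal Q(g\mathbf 1_{[M,N]})-2\sum_{n=M}^N\tau_n\langle g_n,w_n-p\rangle+2\sum_{n=M}^N\tau_n\langle g_n,e_{M,n}\rangle.\tag{2.6}$$

We say that $K$ is *fading* if $\sup\tau_n<\infty$ and $|K(n,j)|\le Ce^{-\eta|t_n-t_j|}$ for some $\eta>0$.

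**Lemma 2.4.** *Let $j\le n$.*

1. *We have $0\le K\le1$ and $\lim_{n\to\infty}K(n,j)=0$. If $[j_\nu,n_\nu]$ are disjoint subintervals of $[j,n]$, then $K(n,j)\le\prod_\nu K(n_\nu,j_\nu)$.*
2. *$K(n,j)\,\tau[j,n]\le\min\{\Lambda_j,L_n\}$.*
3. *Suppose that, for some $P>0$ and $M$, we have $K(n,j)\le\frac12$ whenever $j\ge M$ and $\tau[j,n]\ge P$. Then $K(n,j)\le2^{1-\tau[j,n]/(2P)}$ for $j\ge M$, and $K$ is fading.*
4. *If $\Lambda<\infty$, then $K$ is fading.*

*Proof.* 1. The numbers $\tau_jb_j\cdots b_{n-1}=\beta_{j+1}\cdots\beta_n\tau_n$ and $s_iq_i\cdots q_n=\theta_{i+1}\cdots\theta_{n+1}s_{n+1}$ are tails of the series in (C1), so they tend to $0$ as $n\to\infty$. Hence $K(n,j)\to0$ by dominated convergence.

Take independent events $B_i$ and $G_l$ with probabilities $b_i$ and $q_l$. Call $[j,n]$ *open* if there is no pair $j\le i\le l\le n$ with $i<n$ for which both $B_i$ and $G_l$ fail. Conditioning on the first $B_i$ that fails shows that $[j,n]$ is open with probability $K(n,j)$. Subintervals of an open interval are open, and disjoint intervals are open independently. This proves the remaining claims.

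2. By part 1, $K\ge K(n,j)$ on $[j,n]^2$. Use this in $\mathcal Q(\mathbf 1_{[j,n]})\le\Lambda_j\tau[j,n]$ and in the definition of $L_n$.

3. Since $K(n,n)=1$, we have $\tau_n<P$ for $n\ge M$. Cut $[j,n]$ from left to right into blocks of weight in $[P,2P)$ and a remainder of weight less than $P$. There are more than $\tau[j,n]/(2P)-1$ blocks, so part 1 gives the bound. For $j<M\le n$ use $K(n,j)\le K(n,M)$.

4. Choose $M$ with $\Lambda_M<\infty$ and apply parts 2 and 3 with $P=2\Lambda_M$. ∎

If $\sup\tau_n<\infty$, comparison with an integral gives, for each $\eta>0$,
$$\sup_n\sum_j\tau_je^{-\eta|t_n-t_j|}<\infty.\tag{2.7}$$

**Lemma 2.5.** *Let $K$ be fading, let (2.2) hold, and put*
$$R_n=e^{-\eta t_n}+\sum_{j<n}e^{-\eta(t_n-t_j)}\tau_j\|g_j\|.$$
*Then $\|w_n-z_n\|\le CR_n$ and $\|e_{M,n}\|\le CR_Me^{-\eta(t_n-t_M)}$. If $\sum\tau_n\|g_n\|^2<\infty$, then $R_n\to0$ and $\sum\tau_nR_n^2<\infty$.*

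*Proof.* The first two bounds follow from the definitions. By (2.7) and the Cauchy–Schwarz inequality,
$$R_n^2\le2e^{-2\eta t_n}+C\sum_{j<n}e^{-\eta(t_n-t_j)}\tau_j\|g_j\|^2.$$
The last two claims follow from dominated convergence and (2.7). ∎

**Remark 2.6.** Assumption 1.1 is essentially necessary. If all $\theta_n,\beta_n$ are positive, (C1) says exactly that (1.3) converges for $T=I$ and all initial data. If (C1) holds but $\sum\tau_n<\infty$, take $Tx=(1-\varepsilon)x$ on $\mathbb R$ with $\varepsilon>0$ small, $x_0=x_1=1$ and $d_1=0$. Lemma 2.3 then shows that $x_n$ stays near $1$, whereas $\mathrm{Fix}(T)=\{0\}$.

## 3. The modified inertial Mann's algorithm below the threshold

In this section we prove the main convergence theorem and derive explicit conditions from it.

**Theorem 3.1.** *Let Assumption 1.1 hold and let $k<1-\Lambda$. Let $T:H\to H$ be $k$-demicontractive with $I-T$ demiclosed at zero; this covers every $k$-strict pseudo-contractive mapping with $\mathrm{Fix}(T)\neq\emptyset$. Then, for all initial data, the sequences generated by (1.3) have the following properties:*

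1. *$\sum\tau_n\|w_n-Tw_n\|^2<\infty$ and $\sum\|x_{n+1}-x_n\|^2<\infty$;*
2. *$\{x_n\}$ and $\{w_n\}$ converge weakly to the same point of $\mathrm{Fix}(T)$;*
3. *if $T$ is $k$-strict pseudo-contractive, then*
$$\|x_n-Tx_n\|+\|w_n-Tw_n\|=o(t_n^{-1/2}),$$
*and if in addition $\limsup\beta_n<1$, then $d_n\to0$.*

*Proof.* Put $g_n=Aw_n$. Fix $M_0$ with $\varepsilon:=c-\Lambda_{M_0}>0$. By Lemma 2.4, $K$ is fading.

**1.** Let $p\in \mathrm{Fix}(T)$ and $N\ge M\ge M_0$. In (2.6) we use $2\langle g_n,w_n-p\rangle\ge c\|g_n\|^2$ and $2\langle g_n,e_{M,n}\rangle\le\frac\varepsilon2\|g_n\|^2+\frac2\varepsilon\|e_{M,n}\|^2$. With Lemma 2.5 and (2.7) we obtain
$$\|z_{N+1}-p\|^2+\frac\varepsilon2\sum_{n=M}^N\tau_n\|g_n\|^2\le\|z_M-p\|^2+CR_M^2.\tag{3.1}$$
Hence $\sum\tau_n\|g_n\|^2<\infty$, $\sum\tau_nR_n^2<\infty$ and $R_n\to0$. By (2.3), $S_n\le CR_n$. Squaring (2.4) therefore gives
$$\|x_{n+1}-x_n\|^2\le S_n^2-S_{n+1}^2+C\tau_n(R_n^2+\|g_n\|^2),$$
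so $\sum\|x_{n+1}-x_n\|^2<\infty$.

**2.** Since $R_M\to0$, (3.1) gives $\limsup\|z_n-p\|\le\liminf\|z_n-p\|<\infty$. So $\lim\|z_n-p\|$ exists.

Put $\varepsilon_n^2=\sum_{j\ge n}\tau_j\|g_j\|^2$. The indices $j\ge n$ with $t_j<t_n+1$ have total weight $\sum\tau_j\ge1$. One of them, say $n'$, therefore satisfies $\|g_{n'}\|\le\varepsilon_n$. The Cauchy–Schwarz inequality gives $\|z_{n'}-z_n\|\le\varepsilon_n$. Thus $w_{n'}-z_n\to0$ and $Aw_{n'}\to0$. By demiclosedness, every weak sequential cluster point of $\{z_n\}$ is a fixed point. Lemma 2.2 applies, and $\|w_n-z_n\|+\|x_n-z_n\|\le CR_n\to0$.

**3.** Put $E_n=\|g_n\|^2+R_n^2$. We shall prove that
$$E_n\le CE_M\qquad(n\ge M\ge M_0).\tag{3.2}$$
This suffices. Indeed, it gives $(t_n-t_M)E_n\le C\sum_{j\ge M}\tau_jE_j$, and letting $n\to\infty$ and then $M\to\infty$ yields $t_nE_n\to0$. Moreover $\|Ax_n\|\le\|g_n\|+CR_n$ by Lemma 2.1. The claim on $d_n$ follows from $g_n\to0$ and the recursion for $d_n$.

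Fix $M\ge M_0$ and write $E=E_M$. We pass to functions on $[0,\infty)$. On the cell $[t_n-t_M,t_{n+1}-t_M)$, $n\ge M$, put $g(t)=g_n$, $w(t)=w_n$ and $e(t)=e_{M,n}$. Define $K(t,s)$ cell by cell in the same way, and set
$$(\mathcal K\varphi)(t)=\int_0^tK(t,s)\varphi(s)\,ds,\qquad\kappa=\mathcal K1,\qquad r=\mathcal Kg+e.$$
Then (2.2) reads $w(t)=z_M-\int_0^tg+r(t)$. Let $(\cdot,\cdot)$ and $\|\cdot\|_2$ refer to $L^2(0,\infty;H)$. By parts 1 and 2, $g$ and $w$ are bounded and $g\in L^2$. The operator $\mathcal K$ is bounded on $L^2$, the function $\kappa$ is bounded with $\kappa(0)=0$, and $\|e\|_2+\sup\|e\|\le C\sqrt E$. Applying (1.6) to the cell averages of $\varphi\in L^2$ gives
$$2(\varphi,\mathcal K\varphi)\le\Lambda_{M_0}\|\varphi\|_2^2.\tag{3.3}$$

For $h\ge1$, to be chosen later, introduce the backward and forward means
$$\varphi^-(t)=e^{-t/h}\varphi(0)+\frac1h\int_0^te^{-(t-s)/h}\varphi(s)\,ds,\qquad\varphi^+(t)=\frac1h\int_t^\infty e^{-(s-t)/h}\varphi(s)\,ds.$$
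These are integrals against probability measures $\pi_t^-$ and $\pi_t^+$. They satisfy
$$h(\varphi^\pm)'=\pm(\varphi^\pm-\varphi),\qquad\|\varphi^+\|_2\le\|\varphi\|_2,\qquad\|\varphi^-\|_2\le\|\varphi\|_2+\sqrt h\,\|\varphi(0)\|.$$
In Steps 1–3, $C$ is independent of $h$ and $M$, while $C_h$ may depend on $h$ but not on $M$. If $\varphi$ is locally absolutely continuous, then $\|\varphi(\cdot+s)-\varphi\|_2\le s\|\varphi'\|_2$. Minkowski's inequality and $\kappa(0)=0$ therefore give
$$\|\mathcal K\varphi-\kappa\varphi\|_2\le C\|\varphi'\|_2,\qquad\|(\kappa\varphi)^\pm-\kappa^\pm\varphi\|_2\le Ch\|\varphi'\|_2.\tag{3.4}$$
Averaging the formula for $w$ gives
$$w-w^-=-hg^-+he^{-t/h}g(0)+r-r^-,\qquad w-w^+=hg^++r-r^+.\tag{3.5}$$

Put $f=g-g^-=h(g^-)'$, $F=\|f\|_2$ and $\bar g=\frac12(g^-+g^+)$. Integration by parts gives $(g^-)^+=g^-+f^+$. Hence
$$g^\pm=\bar g\pm f^+,\qquad h\bar g'=f^+,\qquad g-\bar g=f-f^+=-h(f^+)'.\tag{3.6}$$
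Since $2(f-f^+,f^+)=h\|f^+(0)\|^2\ge0$, we also have
$$\|g-\bar g\|_2^2+\|f^+\|_2^2\le F^2.\tag{3.7}$$

*Step 1.* Let $B_\pm=\langle g-g^\pm,w-w^\pm\rangle$. These functions are integrable by (3.5). With $D=\int_0^\infty B_-$, we claim that
$$\frac c2F^2\le D,\qquad\int_0^\infty|B_\pm|\le3D.\tag{3.8}$$
By (2.1), $\Delta(t,s):=\langle g(t)-g(s),w(t)-w(s)\rangle\ge0$. The covariances $\Gamma_\pm=\langle g,w\rangle^\pm-\langle g^\pm,w^\pm\rangle$ satisfy
$$\Gamma_\pm(t)=\frac12\iint\Delta\,d\pi_t^\pm\,d\pi_t^\pm\ge0,\qquad B_\pm(t)+\Gamma_\pm(t)=\int\Delta(t,s)\,\pi_t^\pm(ds)\ge0.$$
Differentiation gives $h\Gamma_-'=B_--\Gamma_-$, and $\Gamma_-(0)=0$. Hence $D=\int\Gamma_-\ge0$. By (2.1), the same argument applies with $w-\frac c2g$ in place of $w$, and it gives $D-\frac c2F^2\ge0$. Fubini's theorem gives
$$2\int\Gamma_+\le\frac1h\iint_{0<s<t}e^{-(t-s)/h}\Delta(t,s)\,ds\,dt=\int(B_++\Gamma_+)\le\int(B_-+\Gamma_-)=2D.$$
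Since $|B_\pm|\le(B_\pm+\Gamma_\pm)+\Gamma_\pm$, (3.8) follows.

*Step 2.* We show that, for $h\ge4\sup|\kappa|$,
$$\int_0^\infty|\langle g-g^\pm,g^\pm\rangle|\le\frac ChD+C_hE.\tag{3.9}$$
Write $r=\kappa g^-+\rho$, where $\rho=\mathcal Kf+(\mathcal Kg^--\kappa g^-)+e$. By (3.4), $\|\rho\|_2\le C(F+\sqrt E)$, and $\rho(0)=e(0)$. Now use the second estimate in (3.4) with $\varphi=g^-$, the bound $\|g^+-g^-\|_2\le2F$, and (3.5). We get
$$w-w^\pm=(\pm h+\kappa-\kappa^\pm)\,g^\pm+\xi_\pm,\qquad\|\xi_\pm\|_2\le CF+C_h\sqrt E.$$
The scalar factor has modulus at least $h/2$, and $\|g-g^\pm\|_2\le3F$. Taking the inner product with $g-g^\pm$ and using (3.8), we obtain
$$\frac h2\int|\langle g-g^\pm,g^\pm\rangle|\le3D+3F(CF+C_h\sqrt E)\le CD+C_hE.$$
This is (3.9).

*Step 3.* We bound $D$. We have $-h(f,g^-)=\frac{h^2}2\|g(0)\|^2$ and $(f,r^-)=(f^+,r)+\int e^{-t/h}\langle f,r(0)\rangle\,dt$. So (3.5) and (3.6) give
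$$D=\frac{h^2}2\|g(0)\|^2+\int_0^\infty e^{-t/h}\langle f,hg(0)-e(0)\rangle\,dt+(g-\bar g,r)\le(g-\bar g,\mathcal Kg)+\frac{F^2}h+C_hE.$$
By (3.6), we have the pointwise identity
$$\langle g-\bar g,\bar g\rangle=\|f^+\|^2+\tfrac12\langle g-g^-,g^-\rangle+\tfrac12\langle g-g^+,g^+\rangle.$$
Apply (3.4) to $\bar g$, then this identity with (3.9), and then (3.4) to $f^+$. Since $\|\bar g'\|_2$ and $\|(f^+)'\|_2$ are at most $F/h$, we obtain
$$(g-\bar g,\mathcal K\bar g)\le\int\kappa\langle g-\bar g,\bar g\rangle+\frac ChF^2\le\int\kappa\|f^+\|^2+\frac ChD+C_hE\le(f^+,\mathcal Kf^+)+\frac ChD+C_hE.$$
Together with (3.3), (3.7) and (3.8), this yields
$$D\le(g-\bar g,\mathcal K(g-\bar g))+(f^+,\mathcal Kf^+)+\frac ChD+C_hE\le\Big(\frac{\Lambda_{M_0}}c+\frac Ch\Big)D+C_hE.$$
Since $\Lambda_{M_0}<c$, we can fix $h$, independently of $M$, so large that the bracket is less than $1$ and Step 2 applies. As $D$ is finite, it follows that $D+F^2\le CE$.

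*Step 4.* Since $(\|g^-\|^2)'=\frac2h\langle f,g^-\rangle$, (3.9) gives $\sup\|g^-\|^2\le CE$. From $g=g^-+f$ we get $\int_t^{t+1}\|g\|^2\le CE$ for all $t\ge0$. Because $K$ is fading, this implies $\sup\|r\|\le C\sqrt E$. Hence $\|w(t)-w(s)\|\le C\sqrt E$ for $s\in[t,t+1]$. Averaging the Lipschitz bound
$$\|g(t)\|\le\|g(s)\|+\tfrac2c\|w(t)-w(s)\|$$
over such $s$ gives $\|g_n\|\le C\sqrt E$ for all $n\ge M$. Finally, $R_n\le R_M+C\sup_{j\ge M}\|g_j\|$ by (2.7). This proves (3.2) and the theorem. ∎

We next bound $\Lambda$ explicitly.

**Corollary 3.2.** *Let $a_n>0$ and $\theta_n,\beta_n\ge0$ satisfy $\sum a_n=\infty$ and*
$$\limsup a_n\le a<\infty,\qquad\limsup\theta_n\le\theta<1,\qquad\limsup\beta_n\le\beta<1.$$
*Then Assumption 1.1 holds, $t_n\ge\sum_{j<n}a_j$, and $\Lambda\le\Phi(a,\theta,\beta)$. In particular, Theorem 3.1 applies under (1.7).*

*Proof.* The first two claims are clear, since $\tau_n\ge a_n$. The function $\Phi$ is continuous, and $\Lambda_M$ involves only parameters with index at least $M$. So we may assume $a_n\le a$, $\theta_n\le\theta$ and $\beta_n\le\beta$ for all $n$. Then
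$$s_n-1\le\theta s_n\le\frac\theta{1-\theta},\qquad\tau_n\le\tau:=\frac a{(1-\theta)(1-\beta)}.$$
Let $u$ be finitely supported with $\sum\tau_nu_n^2=1$. Define $m_n=u_n+\beta_nm_{n-1}$ and $v_{n+1}=\theta_nv_n+a_nm_n$, with $m_0=v_1=0$. Lemma 2.3 with $g=u$ gives
$$\sum_{j<n}K(n,j)\tau_ju_j=\beta_n\tau_nm_{n-1}+(s_n-1)\theta_nv_n.$$
Therefore
$$\mathcal Q(u)=\sum\tau_n^2(m_n^2-\beta_n^2m_{n-1}^2)+2\sum\tau_nu_n(s_n-1)\theta_nv_n.\tag{3.10}$$
By the Cauchy–Schwarz inequality, $m_n^2\le\frac1{1-\beta}\sum_{j\le n}\beta_{j+1}\cdots\beta_nu_j^2$. Hence $\sum a_ns_nm_n^2\le\frac1{1-\beta}$, and the first sum in (3.10) equals
$$\sum a_ns_n(\tau_n+\beta_{n+1}\tau_{n+1})m_n^2\le\tau\,\frac{1+\beta}{1-\beta}.$$
Similarly, $v_n^2\le\frac a{1-\theta}\sum_{i<n}\theta_{i+1}\cdots\theta_{n-1}a_im_i^2$, so
$$\sum\theta_n^2v_n^2\le\frac{a\theta}{1-\theta}\sum a_i(s_i-1)m_i^2\le\tau\theta^2.$$
By the Cauchy–Schwarz inequality again, the second term in (3.10) is at most $2\tau\theta^2/(1-\theta)$. ∎

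Only the values actually taken by the parameters matter in Corollary 3.2. They may therefore be chosen from the iterates, for example by truncating the Fletcher–Reeves coefficient at $\beta$.

The next corollary is a corrected form of [4, Theorem 3.1]. For $k=0$ it contains [11, Theorem 3.1]. Condition (D3) is not needed and (D2) is weakened.

**Corollary 3.3.** *Let $T$ be $k$-strict pseudo-contractive with $\mathrm{Fix}(T)\ne\emptyset$. Suppose that (D1) holds with $a_n/(1-k)$ in place of $a_n$, and that $0\le\beta_n\to0$. Then $d_n\to0$, $\sum\|x_{n+1}-x_n\|^2<\infty$, $\|x_n-Tx_n\|=o(n^{-1/2})$, and $\{x_n\}$ converges weakly to a fixed point of $T$.*

*Proof.* Let $a$ be the upper bound in (D1). Rearranging its definition and using the Cauchy–Schwarz inequality, we get
$$\delta(1-a)=(\theta+a\delta)\big(\theta\delta+\theta(1+\theta)+\sigma\big)>\delta\big(\theta+\sqrt{a\theta(1+\theta)}\big)^2.$$
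Thus $\sqrt{a\theta(1+\theta)}<\sqrt{1-a}-\theta\le(1-\theta)\sqrt{1-a}$. Squaring gives (1.4), that is, $\Phi((1-k)a,\theta,0)<1-k$. Apply Corollary 3.2. ∎

## 4. Sharpness of the threshold and of the rate

In this section we identify $\mathbb R^2$ with $\mathbb C$. For real $u$ with $|u|<2/c$, put
$$\zeta(u)=\tfrac c2u^2+\mathrm iu\sqrt{1-c^2u^2/4}.$$
The function $\zeta$ is injective, and
$$|\zeta(u)|=|u|,\qquad2\operatorname{Re}\zeta(u)=cu^2,\qquad|\zeta(u)-\mathrm iu|\le cu^2.\tag{4.1}$$

**Theorem 4.1.** *Let Assumption 1.1 hold and let $1-\Lambda<k<1$, where $\Lambda=\infty$ is allowed. Then there is a $k$-demicontractive $C^\infty$ mapping $T:\mathbb R^2\to\mathbb R^2$ with $\mathrm{Fix}(T)=\{0\}$ such that the sequences $\{x_n\}$ and $\{w_n\}$ generated by (1.3) from $x_0=x_1=1$, $d_1=0$ are unbounded.*

*Proof. Step 1.* We find $\varepsilon>0$ and $C$ such that, for every $M$, there is a real sequence $v$ with finite support in $[M,\infty)$ and
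$$\sum\tau_n|v_n|=1,\qquad\max|v_n|\le C,\qquad\mathcal Q(v)-c\sum\tau_nv_n^2\ge\varepsilon.\tag{4.2}$$

Suppose first that $K$ is not fading. By Lemma 2.4(3) there are $M\le j\le n$ with $\tau[j,n]\ge4c$ and $K(n,j)>\frac12$. Then $v=\mathbf 1_{[j,n]}/\tau[j,n]$ satisfies (4.2) with $\varepsilon=\frac14$.

Now let $K$ be fading. Choose $\varepsilon_0>0$ with $c+2\varepsilon_0<\Lambda$. Take $u$ with finite support in $[M,\infty)$, $\sum\tau_nu_n^2=1$ and $\mathcal Q(u)\ge c+2\varepsilon_0$. For $P>0$ and $y$ uniformly distributed in $[0,P)$, split the indices into the finite groups
$$J_l=\{n\ge M:\ y+lP\le t_n<y+(l+1)P\},\qquad l\in\mathbb Z.$$
Two indices $n,j$ are separated with probability at most $|t_n-t_j|/P$. By (2.7) and $2|u_nu_j|\le u_n^2+u_j^2$, the mean of $|\mathcal Q(u)-\sum_l\mathcal Q(u\mathbf 1_{J_l})|$ is at most $C/P$. Fix $P$, independently of $M$, with $C/P\le\varepsilon_0$.

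Then, for some $y$ and some group $J$, the matrix $(K(n,j)\tau_j)_{n,j\in J}$ has an eigenvalue $\nu\ge c+\varepsilon_0$, because it is self-adjoint for the weights $\tau_n$. Let $v$ be a corresponding eigenvector with $\sum\tau_n|v_n|=1$. The eigenvalue equation gives $|v_n|\le\sup|K|/c$. The Cauchy–Schwarz inequality gives $\sum\tau_nv_n^2\ge1/(P+\sup\tau_n)$. So (4.2) holds with $\varepsilon=\varepsilon_0/(P+\sup\tau_n)$.

*Step 2.* We construct an orbit with $g_n=\zeta(u_n)w_n$ and $u_n\ne0$. The initial data give $z_1=1$ and $e_n=0$. Fix a small $\delta>0$; the constants below do not depend on $\delta$. Call an index $M$ *quiet* if $z_M\ne0$ and $\sup_{n\ge M}|e_{M,n}|\le\delta^3|z_M|$. This property depends only on $u_1,\dots,u_{M-1}$, and the index $1$ is quiet.

Let $M$ be quiet and take $v$ as in (4.2). Provisionally choose, for all $n\ge M$, real numbers $u_n\neq0$ with
$$|u_n-\delta v_n|\le\frac{\delta^32^{-n}}{1+\tau_n}.\tag{4.3}$$
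Then $|u_n|\le C\delta$ and $\sum_{n\ge M}\tau_n|u_n|\le2\delta$. Dividing all vectors by $z_M$, we may assume $z_M=1$. By (2.2),
$$|w_n-1|\le\delta^3+C\sum_{j=M}^{n-1}\tau_j|u_j||w_j|.$$
By induction, $|w_n-1|\le C\delta\le\frac12$ for $n\ge M$. With (4.1) and (4.3), it follows that $|g_n|\le C\delta$ and $\sum_{n\ge M}\tau_n|g_n-\mathrm i\delta v_n|\le C\delta^2$. Also $2\langle g_n,w_n\rangle=c|g_n|^2$. Since $K$ is bounded, (2.6) with $p=0$ gives, for every $N$ beyond the support of $v$,
$$|z_N|^2\ge1+\delta^2\Big(\mathcal Q(v)-c\sum\tau_nv_n^2\Big)-C\delta^3\ge1+\frac{\varepsilon\delta^2}2.$$

The point $w_{n+1}$ depends on $u_n$ only through the term $-\tau_n(1-K(n+1,n))\zeta(u_n)w_n$. Here $w_n\ne0$ and $\tau_n(1-K(n+1,n))=a_n(1+\theta_{n+1})\ne0$. We can therefore choose the $u_n$ one after another, within (4.3), so that $w_{n+1}\notin\{w_1,\dots,w_n\}$.

For this provisional orbit, $\sum\tau_j|g_j|<\infty$. Since $K(n,j)\to0$ for each $j$, dominated convergence shows that every large $N$ is quiet. In the same way, (2.3) gives $|x_N|\ge|z_N|/2$ for large $N$. Choose such an $N$ beyond the support of $v$, keep $u_M,\dots,u_{N-1}$, and repeat the construction from $N$.

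Each stage multiplies $|z|^2$ by at least $1+\varepsilon\delta^2/2$. Hence the points $w_n$ are distinct, $|w_n|\to\infty$, and $\{x_n\}$ is unbounded.

*Step 3.* Take smooth functions $\varphi_n:\mathbb C\to[0,1]$ with $\varphi_n(w_n)=1$ whose supports are disjoint and form a locally finite family. Put
$$\chi(x)=\frac1c+\sum_n\varphi_n(x)\Big(\zeta(u_n)-\frac1c\Big),\qquad Tx=x-\chi(x)x.$$
The set $\{\xi\ne0:\ 2\operatorname{Re}\xi\ge c|\xi|^2\}$ is a closed disc with one boundary point removed. It is convex and contains $1/c$ and every $\zeta(u_n)$, so it contains all values of $\chi$. Therefore $\mathrm{Fix}(T)=\{0\}$ and (2.1) holds for $y=0$. Since $w_n-Tw_n=g_n$, the orbit of Step 2 is generated by $T$. ∎

The mapping in Theorem 4.1 need not satisfy (1.1) for all pairs of points. For strict pseudo-contractions we use the mean value
$$\Lambda_*=\limsup_{N\to\infty}\frac1{t_N}\sum_{n<N}\tau_nL_n.$$
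The sum equals $\mathcal Q(\mathbf 1_{[1,N-1]})$. If $K$ is fading, it differs from $\mathcal Q(\mathbf 1_{[M,N-1]})$ by a bounded amount for each fixed $M$. Hence $\Lambda_*\le\Lambda$.

**Theorem 4.2.** *Let Assumption 1.1 hold, $\Lambda<\infty$ and $k<1$. Take $x_0=x_1$ and $d_1=0$ in (1.3).*

1. *If $k>1-\Lambda_*$, there is a linear $k$-strict pseudo-contractive mapping of $\mathbb R^2$ for which $\{x_n\}$ and $\{w_n\}$ are unbounded whenever $x_1\ne0$.*
2. *For every positive sequence $\varepsilon_n\to0$, there are a linear $k$-strict pseudo-contractive mapping of $\ell^2$ and a point $x_1$ such that $\limsup\sqrt{t_n}\,\|x_n-Tx_n\|/\varepsilon_n=\infty$.*

*Proof.* For small $\delta>0$ put $\zeta=\zeta(\delta)$ and $T_\delta x=(1-\zeta)x$. By (4.1), $T_\delta$ is $k$-strict pseudo-contractive. By linearity we may take $x_1=1$. With $\rho_n=w_n/z_n$, (2.2) becomes
$$\frac{z_{n+1}}{z_n}=1-\tau_n\zeta\rho_n,\qquad\rho_n=1+\zeta\sum_{j<n}K(n,j)\tau_j\rho_j\frac{z_j}{z_n}.\tag{4.4}$$
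Suppose that $z_j\ne0$ and $|\rho_j|\le2$ for $j<n$. For small $\delta$, the first relation gives $z_n\ne0$ and
$$|z_j/z_n-1|\le e^{4\delta(t_n-t_j)}-1\le C\delta e^{\eta(t_n-t_j)/2}.$$
Since $K$ is fading, the second relation gives $|\rho_n-1|\le C\delta\le1$. By induction these bounds hold for all $n$. By (2.3), they also give $|x_n/z_n-1|\le C\delta$.

Substituting the bounds into (4.4) gives $\rho_n=1+\zeta\ell_n+O(\delta^2)$, uniformly in $n$. Hence
$$\log(z_{n+1}/z_n)=-\tau_n\zeta-\tfrac12\tau_nL_n\zeta^2+O(\tau_n\delta^3).$$
Since $2\operatorname{Re}\zeta=c\delta^2$ and $\zeta^2=-\delta^2+O(\delta^3)$, summation yields
$$\log|z_N|^2=\delta^2\sum_{n<N}\tau_n(L_n-c)+O(\delta^3t_N).\tag{4.5}$$

1. If $\Lambda_*>c$ and $\delta$ is small, the right-hand side of (4.5) is unbounded above.

2. For large $N$ take $\delta_N=t_N^{-1/2}$. Since $\{L_n\}$ is bounded, (4.5) gives $|x_N-T_{\delta_N}x_N|\ge t_N^{-1/2}/C$ for the orbit of $T_{\delta_N}$. Let $T$ be the orthogonal direct sum of these mappings. The bounded linear operators $x_1\mapsto\sqrt{t_N}\,(x_N-Tx_N)/\varepsilon_N$ have norms at least $1/(C\varepsilon_N)$. The uniform boundedness principle gives the required $x_1$. ∎

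**Corollary 4.3.** *Let Assumption 1.1 hold, and suppose that the limits*
$$\tau=\lim\tau_n,\qquad X=\lim\frac{\tau_nb_n}{1-b_n},\qquad Y=\lim\frac{\tau_nq_n}{1-q_n}$$
*exist and are finite. Put $Z=Y^2/(\tau+Y)$, with $Z=0$ if $Y=0$. Then*
$$\Lambda=\Lambda_*=\tau+2X+2Z.$$
*Thus (1.3) converges weakly for all $k$-strict pseudo-contractive mappings with a fixed point if $k<1-\Lambda$, and diverges for a linear one if $1-\Lambda<k<1$. If $a_n\to a\in(0,\infty)$, $\theta_n\to\theta<1$ and $\beta_n\to\beta<1$, this applies with $\Lambda=\Phi(a,\theta,\beta)$.*

*Proof.* Denote the two quotients by $X_n$ and $Y_n$. Run (2.5) with $g_n\equiv1$ and $U_1=V_1=0$. Then $\ell_n=U_n+q_nV_n$, and
$$U_{n+1}=b_nU_n+(1-b_n)X_n,\qquad U_{n+1}+V_{n+1}=q_n(U_n+V_n)+(1-q_n)(Y_n+U_{n+1}).$$
The products $b_j\cdots b_n$ and $q_j\cdots q_n$ tend to $0$ for each $j$. Hence $U_n\to X$ and $V_n\to Y$. As $q_n=Y_n/(\tau_n+Y_n)$, we get $\ell_n\to X+Z$, and so $\Lambda_*=\tau+2X+2Z$.

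Next, the following sums are weighted means of convergent sequences:
$$G_j:=\sum_{n\ge j}q_j\cdots q_n\tau_n=\sum_{n\ge j}q_j\cdots q_{n-1}(1-q_n)Y_n\longrightarrow Y,$$
$$\sum_{n\ge j}K(n,j)\tau_n=\sum_{i\ge j}b_j\cdots b_{i-1}(1-b_i)(\tau_i+X_i+q_iG_{i+1})\longrightarrow\tau+X+Z.$$
Therefore $\sum_{n\ge1}K(n,j)\tau_n\to\tau+2X+2Z$ as $j\to\infty$. Since $K\ge0$ and $2u_nu_j\le u_n^2+u_j^2$, this gives $\Lambda\le\tau+2X+2Z=\Lambda_*$.

For convergent parameters, $\tau_n\to a/((1-\theta)(1-\beta))$, $b_n\to\beta$ and $q_n\to\theta$, and the formula reduces to $\Phi$. ∎

When $k$ is unknown, one wants parameters that work for every $k<1$. They can be characterized completely.

**Corollary 4.4.** *Under Assumption 1.1, the following are equivalent.*

1. *For every Hilbert space, every $k<1$, every $k$-demicontractive $T$ with $I-T$ demiclosed at zero, and all initial data, $\{x_n\}$ converges weakly to a fixed point.*
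2. *$L_n\to0$.*

*Proof.* By Theorems 3.1 and 4.1, the first statement is equivalent to $\Lambda=0$. Suppose that $\Lambda=0$ or that $L_n\to0$. By Lemma 2.4(2), for every $P>0$ the hypothesis of Lemma 2.4(3) holds for some $M$. Hence, for $n\ge M$, each of the sums $\sum_{j=M}^nK(n,j)\tau_j$ and $\sum_{j\ge n}K(n,j)\tau_j$ is at most $\int_0^\infty2^{1-t/(2P)}dt<6P$. Since $K(n,j)\to0$ for $j<M$, this gives $\limsup L_n\le12P$, and also $\Lambda\le12P$. As $P$ is arbitrary, both quantities vanish. ∎

The arguments above concerning $\{w_n\}$ and a fading kernel do not use the sign of $K$. They therefore cover iterations with any number of memory terms of either sign.

**Theorem 4.5.** *Consider the iteration*
$$w_n=w_1+\sum_{j<n}\omega_{n,j}(Tw_j-w_j)$$
*with real coefficients. Suppose that $\omega_{j+1,j}\neq0$, that $\tau_j=\lim_n\omega_{n,j}$ exists and is positive, and that $\sum\tau_j=\infty$. Put $K(j,j)=1$ and $K(n,j)=K(j,n)=1-\omega_{n,j}/\tau_j$ for $n>j$. Assume that $K$ is fading, and define $\Lambda$ by (1.6).*

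1. *If $k<1-\Lambda$ and $T$ is as in Theorem 3.1, then $\{w_n\}$ converges weakly to a fixed point. If $T$ is $k$-strict pseudo-contractive, then also $\|w_n-Tw_n\|=o(t_n^{-1/2})$.*
2. *If $1-\Lambda<k<1$, then $\{w_n\}$ is unbounded for some smooth $k$-demicontractive mapping of $\mathbb R^2$ and some $w_1$.*

*Proof.* The relations (2.2) hold with $z_1=w_1$ and $e_n=0$. So do (2.6), (2.7) and Lemma 2.5. Apart from the properties of $T$, the assertions on $w_n$ in Theorem 3.1 were derived from these facts and the fading of $K$ alone. In the fading case, the assertion on $w_n$ in Theorem 4.1 used in addition only that $\tau_n(1-K(n+1,n))\ne0$, and this number equals $\omega_{n+1,n}$. ∎

## 5. Examples

**Example 5.1** (Theorem 3.1 of [4] fails as stated). Let $H=\mathbb R$ and $Tx=-4x$. Then (1.1) holds with $k=\frac35$. Take $a_n=\frac13<1-k$, $\beta_n=0$, $\theta_1=0$, and $\theta_n=\frac14$ for $n\ge2$. Condition (D1) holds with $\delta=1$ and $\sigma=\frac7{16}$, for which the upper bound is $\frac38$. Starting from $x_0=x_1=7$, we have $x_{n+1}=-\frac23w_n$, and so
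$$x_n=5(-1)^{n-1}+2\cdot6^{1-n}\qquad(n\ge1).$$
Thus (D1)–(D3) hold, but $\{x_n\}$ does not converge. The gap in [4] is in its inequality (3.4), where $\mu\gamma_n-k$ is replaced by $\mu\gamma_n$. In this example $\Lambda=\frac{14}{27}>\frac25=1-k$.

**Example 5.2** (Parameters tending to, or equal to, one). Let $\alpha>1$, $a>0$ and $\theta_n=\frac{n-1}{n+\alpha-1}$. Then $s_n=\frac{n+\alpha-1}{\alpha-1}$, because this sequence solves $s_n=1+\theta_{n+1}s_{n+1}$ and satisfies $\theta_{n+1}\cdots\theta_Ns_N\to0$ as $N\to\infty$.

(i) Let $\beta_n=0$ and $a_n=a/n^2$. Corollary 4.3 applies with $\tau=X=0$ and $Y=a/(\alpha-1)^2$, so
$$\Lambda=\frac{2a}{(\alpha-1)^2}.$$
Sufficient conditions for schedules of this type were given in [2, 3]. Here the constant is exact for every $\alpha>1$.

(ii) Let $\beta_n=1$ for all $n$ and $a_n=a/(n(n+1)s_n)$. Then $\tau_n=a/n$, $X=a$ and $Y=a/(\alpha-1)$, so
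$$\Lambda=\frac{2a\alpha}{\alpha-1}.$$
For $k<1-\Lambda$ the algorithm converges, although the direction $d_n$ never discounts a past residual.

**Example 5.3** (The case $k=1-\Lambda$). For (1.2) the kernel is diagonal and $\Lambda=\limsup a_n$. Let $0\le k<1$. If $a_n=(1-k)\frac n{n+1}$, the theorem of Marino and Xu [18] gives weak convergence for every $k$-strict pseudo-contractive mapping with a fixed point. If $a_n=1-k$, the mapping $T=-\frac{1+k}{1-k}I$ gives $x_{n+1}=-x_n$. In both cases $\Lambda=1-k$, so $\Lambda$ alone does not decide this case.

## 6. Conclusions

Under Assumption 1.1, the modified inertial Mann's algorithm converges weakly for every $k$-strict pseudo-contractive mapping with a fixed point and $k<1-\Lambda$. Its last-iterate residual is $o(t_n^{-1/2})$, which cannot be improved for this algorithm. Neither monotone inertia, nor summable $\beta_n$, nor a boundedness assumption is needed.

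For demicontractive mappings with $I-T$ demiclosed at zero, the threshold $1-\Lambda$ is exact for all parameters satisfying Assumption 1.1. For strict pseudo-contractions it is exact whenever $\Lambda_*=\Lambda<\infty$, as in Corollary 4.3. We have not determined the threshold for that smaller class in the remaining cases, nor the behaviour at $k=1-\Lambda$.
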